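# A Short Proof of Identifiability for Linear Latent Variable Models with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantities of scientific interest are seen only through noisy indicators, and one would like to know which of them causes which. For linear models with both Gaussian and non-Gaussian noise, Chen et al. (2022) gave a necessary and sufficient condition for the direction of an edge between two latent variables to be identifiable. We give a short proof of their theorem. Call a set of vertices a *block* if its members all have the same parents outside the set. We show that the variables whose noise enters the condition form a minimal block containing the edge. Reversing the edge changes the parents of every variable in this block, and it can be done without changing any others. One matrix identity shows that a variable with non-Gaussian noise cannot change its parents, while a Gaussian block can be refitted by regression. Both directions of the theorem follow.

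## Introduction

Causal questions in psychology, economics and the social sciences often concern variables that cannot be recorded. For example, a study of whether stress causes fatigue has access only to questionnaire items that reflect the two.

Linear latent variable models divide such a problem into two parts. The measurement model links the latent variables to their indicators, and the structural model links them to one another. Silva et al. (2006) recover a pure measurement model and the Markov equivalence class of the structural model. When all noises are non-Gaussian, the remaining directions can be recovered too (Shimizu, Hoyer, and Hyvärinen 2009; Xie et al. 2020).

Chen et al. (2022, Theorem 3) treated arbitrary noise. They showed that an undirected edge can be oriented exactly when a non-Gaussian noise, belonging to an endpoint or to an ancestor of one, is d-connected to the endpoints given their common parents. They reach this result through six lemmas, a proposition and two intermediate theorems, which distinguish the positions of the confounders and of the non-Gaussian variable. Their tool is the Generalized Independent Noise (GIN) condition of Xie et al. (2020), which rests on the Darmois–Skitovich theorem.

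In this paper we prove the theorem without that case analysis. Our contributions are the following. 1) We read the equation of each latent variable with non-Gaussian noise from one row of an observable matrix. 2) We show that the d-connection condition describes a minimal block, and deduce sufficiency and necessity from this one description. The proof does not use GIN, the Darmois–Skitovich theorem, orientation rules or the structure theory of essential graphs.

## Related Works

The closest earlier work falls into three groups.

The first concerns fully observed models. Hoyer et al. (2008) characterize distribution equivalence under arbitrary noise by orienting the edges at non-Gaussian vertices and then applying the rules of Meek (1995). They rely on the identifiability of independent component analysis (ICA) and on chain graph structure, and they do not give a d-separation criterion. Our Lemma 1 is a latent version of their orientation step. The refitting in Lemma 4 is their construction, applied to a block instead of a chain component.

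The second concerns characteristic functions. Yeredor (2000) and Theis (2004) used the Hessian of the log characteristic function for ICA; see also Hyvärinen, Khemakhem, and Monti (2023). Removing measurement error by means of two measurements goes back to Kotlarski (1967). Using acyclicity to match noises with variables is due to Shimizu et al. (2006). The proof of Lemma 1 combines these ideas.

The third concerns Markov equivalence. Lemma 2 is an analogue, for a pair of graphs, of known properties of chain components (Meek 1995; Andersson, Madigan, and Perlman 1997). The nearest relative of Lemma 3 is due to Choo and Shiragur (2023), who use Hasse diagrams to describe the vertices at which an intervention orients a given edge. We assume none of the results in these three groups.

## Problem Definition

Let $\mathbf V=\mathbf X\cup\mathbf L$, where $\mathbf X$ is observed and $\mathbf L=\{L_1,\dots,L_n\}$ is latent. All variables have mean zero. The assumptions are those of Chen et al. (2022).

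**Definition 1 (Model).** *A model is a distribution of $\mathbf V$ together with a directed acyclic graph (DAG) on $\mathbf V$ such that:*

*A1. [Markov] Given its parents, each variable is independent of its other non-descendants.*

*A2. [Faithfulness] Every conditional independence corresponds to a d-separation.*

*A3. [Linearity] Each variable is a linear combination of its parents plus a noise. The noises are independent and have positive finite variance.*

*A4. [Measurement] Latent variables have no observed ancestors.*

*A5. [2-Purity] Each latent variable has two pure children, that is, observed children with no other parent.*

By A2, no edge has coefficient zero. Let $D$ be the DAG on the latent variables. We write $v$ for the vertex $L_v$, $\varepsilon_v$ for its noise, and $Pa(v)$ and $Anc(v)$ for its parents and ancestors in $D$. Statements of d-connection involving $\varepsilon_z$ refer to $D$ with the added vertex and edge $\varepsilon_z\to z$.

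As in Chen et al. (2022), the measurement graph and the Markov equivalence class of $D$ are given.

**Definition 2 (Identifiability).** *A* rival *is a model with the same distribution of $\mathbf X$, the same edges into observed variables, and a latent DAG Markov equivalent to $D$. An edge $x\to y$ of $D$ is* identifiable *if no rival has $y\to x$. It is* undirected in the Markov equivalence class *if some DAG Markov equivalent to $D$ has $y\to x$.*

We use three standard facts about DAGs.

- **F1.** Two DAGs are Markov equivalent, meaning that they have the same d-separations, if and only if they have the same adjacencies and v-structures (Verma and Pearl 1990). A v-structure is $a\to c\leftarrow b$ with $a,b$ non-adjacent.
- **F2.** Two vertices outside $S$ are d-connected given $S$ if and only if an *open walk* joins them (Shachter 1998). This is a walk, with repetitions allowed, whose colliders lie in $S$ and whose non-colliders do not.
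- **F3.** For acyclic structural equations with independent noises, d-separation implies conditional independence (Pearl 2009).

## Identification of Structural Model

We first show what a rival must preserve, then what it must change in order to reverse an edge, and finally when that change can be made. The proofs are in the Supplementary Material below.

**Lemma 1.** *If $\varepsilon_z$ is non-Gaussian, then $z$ has the same parents in every rival.*

To describe what must change, we need one notion.

**Definition 3 (Block).** *A set $K$ of vertices of $D$ is a* block *if $Pa(v)\setminus K$ is the same set $Q$ for all $v\in K$. We call the members of $Q$ the* outer parents *of $K$.*

**Remark 1.** No directed path leaves a block and returns to it. A path leaving from $k\in K$ would return through some $q\in Q$, and the edge $q\to k$ would close a cycle.

Let $D'$ be Markov equivalent to $D$. Call an edge *reversed* if its directions in $D$ and $D'$ differ.

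**Lemma 2.** *Let $R$ be the vertex set of a connected component of the graph of reversed edges. Then $R$ is a block, and $D$ has no v-structure inside $R$.*

Now fix an edge $x\to y$ of $D$, and put

$$S=Pa(x)\cap Pa(y),\qquad T=\{z:\ \varepsilon_z\text{ is d-connected to }\{x,y\}\text{ given }S\}.$$

The next lemma is the main step. It covers all positions of the confounders and ancestors at once.

**Lemma 3.** *Suppose that $D'$ has $y\to x$, and let $R$ be the component of reversed edges containing $x$ and $y$. Then $T$ is a minimal block containing $x$ and $y$. Moreover, $T\subseteq R$ and $T\subseteq Anc(y)\cup\{y\}$.*

**Example 1.** Let $D$ have the edges $j\to k$ for $1\le j<k\le4$, together with $3\to5$ and $4\to5$. Neither $D$ nor its reverse has a v-structure, so $4\to5$ is undirected in the Markov equivalence class. For this edge $S=\{3\}$. A block containing $4$ and $5$ must contain $1$ and $2$, which are parents of $4$ but not of $5$. It must then contain $3$, which is a parent of $4$ but not of $1$. So $T$ contains all five vertices. For instance, $\varepsilon_3\to3\leftarrow1\to4$ is open.

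Thus reversing $x\to y$ changes the parents of every vertex of $T$. When their noises are Gaussian, nothing prevents this change.

**Lemma 4.** *Let $K$ be a block whose noises are all Gaussian, and let $D'$ be Markov equivalent to $D$. Then some rival orients the edges inside $K$ as in $D'$ and all other latent edges as in $D$.*

Together these lemmas give the theorem.

**Theorem 1 (Chen et al. 2022, Theorem 3).** *Assume A1–A5. Let $x,y$ be joined by an edge that is undirected in the Markov equivalence class. Its direction is identifiable if and only if*

1. *$\varepsilon_x$ or $\varepsilon_y$ is non-Gaussian, or*
2. *some $z\in Anc(x)\cup Anc(y)$ has a non-Gaussian noise $\varepsilon_z$ that is d-connected to $\{x,y\}$ given $S=Pa(x)\cap Pa(y)$.*

**Remark 2.** An edge already directed in the Markov equivalence class, such as an edge of a v-structure, is identifiable whatever the noises are. So sufficiency holds for all edges, and necessity can concern only undirected ones. Chen et al. also allow the non-Gaussian component of $L_z$ to be inherited from an ancestor of $z$. That gives the same condition, with this ancestor in the role of $z$.

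**Remark 3.** Chen et al. express condition (2) as d-connection in their abstract and introduction, and as $\varepsilon_z\not\perp\!\!\!\perp(L_x,L_y)\mid\mathbf L_S$ in their theorem. By F3, dependence implies d-connection, so sufficiency holds in both wordings. The wordings are equivalent when A2 is understood to cover these statements about $\varepsilon_z$, and then necessity also holds in both. The following proposition, which the proof of Theorem 1 does not use, shows that the second wording requires this reading of A2.

**Proposition 1.** *If A2 is imposed only on statements about $\mathbf V$, then necessity can fail when d-connection in (2) is replaced by conditional dependence.*

## Conclusion

We gave a short proof of the identifiability criterion of Chen et al. (2022). Each undirected edge lies in a minimal block, which consists of the variables whose noises are d-connected to the endpoints given their common parents. The edge can be reversed without changing the observed distribution exactly when all noises in that block are Gaussian. The proof needs no densities and no moments beyond the second.

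## Supplementary Material

### Proof of Lemma 1

Choose two pure children of each latent variable. Rescaling the latent variables changes neither the graph nor which noises are Gaussian, so we may write these children as

$$\mathbf X^{(1)}=\mathbf L+\mathbf e,\qquad \mathbf X^{(2)}=\Lambda\mathbf L+\mathbf f,$$

with $\Lambda$ diagonal and invertible. Write $\mathbf L=B\mathbf L+\varepsilon$, and let $a_k$ be the $k$-th column of $A=(I-B)^{-1}$.

Let $\psi_k$ be the log characteristic function of $\varepsilon_k$. By A3 it is twice continuously differentiable near $0$, and $\psi_k''(0)\ne0$. Since all noises are independent, for small vectors $s,t$ we have

$$\log\mathbb E\exp\big(\mathrm i s^\top\mathbf X^{(1)}+\mathrm i t^\top\mathbf X^{(2)}\big)=\sum_k\psi_k\big(a_k^\top(s+\Lambda t)\big)+g(s)+h(t),$$

where $g$ and $h$ come from $\mathbf e$ and $\mathbf f$. The mixed derivatives $\partial_{s_j}\partial_{t_l}$ at $s=0$ form the matrix $F(t)=A\,\mathrm{diag}\big(\psi_k''(a_k^\top\Lambda t)\big)A^\top\Lambda$. So the distribution of $\mathbf X$ determines

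$$M(t):=F(t)F(0)^{-1}-I=A\,\mathrm{diag}\big(c_k(t)\big)\,(I-B),\qquad c_k(t)=\frac{\psi_k''(a_k^\top\Lambda t)}{\psi_k''(0)}-1 .$$

In a causal order, $A$ and $I-B$ are lower triangular with unit diagonal, so $M(t)_{kk}=c_k(t)$. The same computation applies to a rival, which therefore has the same $M(t)$ and the same $c_k(t)$ for small $t$.

If $\psi_z''$ were constant near $0$, then $\varepsilon_z$ would have the moments of a Gaussian variable and hence be Gaussian. So there are arbitrarily small $\tau$ with $\psi_z''(\tau)\ne\psi_z''(0)$. As $A^\top\Lambda$ is invertible, we can choose $t$ with $a_z^\top\Lambda t=\tau$ and $a_k^\top\Lambda t=0$ for $k\neq z$. Then $c_z(t)$ is the only nonzero $c_k(t)$. In both models, row $z$ of $I-B$ therefore equals row $z$ of $M(t)/c_z(t)$. This row determines the parents of $z$. ∎

### Proof of Lemma 2

Suppose the edge between $u$ and $v$ is reversed, and $a\to u$ in both graphs. Then $a$ and $v$ are adjacent, since otherwise $a\to u\leftarrow v$ would be a v-structure in just one graph, contrary to F1. By acyclicity,

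$$a\to v\ \text{ in the graph that has }u\to v.\tag{1}$$

Let $a\notin R$ be a parent of $u\in R$. No edge between $a$ and $R$ is reversed, so (1) applies and gives $a\to v$ in both graphs. Repeating this along reversed edges shows that $a$ is a parent of all of $R$. Hence $R$ is a block.

Let $a\to u\leftarrow b$ be a v-structure with $u\in R$. By F1 it lies in both graphs. By (1), $a\to v\leftarrow b$ is a v-structure in one graph, and hence in both. Repeating this shows that $a$ is a parent of all of $R$, so $a\notin R$. ∎

### Proof of Lemma 3

By Lemma 2 we can choose a block $K$ that is minimal subject to $\{x,y\}\subseteq K\subseteq R$. Fix a causal order of $D$. We record three properties of $K$.

(a) *Every vertex of $K$ other than $y$ has a child in $K$.* This holds for $x$. Any other vertex without such a child could be deleted, leaving a smaller block.

(b) *If two vertices of $K$ have a common child in $K$, the earlier is a parent of the later.* This holds because $R$ contains no v-structure.

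(c) *Every $s\in S\cap K$ is a parent of every later vertex $u\in K$.* Use backward induction on $u$. The case $u=y$ holds because $s\in S$. Otherwise $u$ has a child in $K$, which by induction is also a child of $s$, and (b) applies.

By (a), $K\subseteq Anc(y)\cup\{y\}$. It remains to prove $K=T$.

**$K\subseteq T$.** We construct an open walk from $\varepsilon_z$ to $y$ by backward induction on $z\in K$, starting with $\varepsilon_y\to y$. For $z\ne y$, it suffices to find an open walk from $\varepsilon_z$ that ends with an arrow into a later vertex $v\in K$. Such a walk can replace the first edge $\varepsilon_v\to v$ of the walk already constructed for $v$.

If $z\notin S$, take $\varepsilon_z\to z\to v$, with $v$ given by (a).

If $z\in S$, let $J$ be the set of vertices of $K$ later than $z$. It contains $x$ and $y$, so by minimality it is not a block. Thus some $p\notin J$ is a parent of some $v\in J$ but not of all of $J$. Since $K$ is a block, $p\in K$, and then (c) gives $p\notin S$. So $p\ne z$, and $p$ is earlier than $z$. Now $z\to v$ by (c), and hence $p\to z$ by (b). Take $\varepsilon_z\to z\leftarrow p\to v$.

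**$T\subseteq K$.** Suppose an open walk runs from $x$ or $y$ to $\varepsilon_z$, where $z\notin K$. Consider its first step out of $K$. If this step goes against an arrow, it reaches an outer parent of $K$ as a non-collider. But outer parents lie in $S$, so the walk is not open. If the step follows an arrow, the walk continues along arrows until it meets a collider, which it must do because $\varepsilon_z$ has no parent. This collider lies in $S$ and so is a parent of $y$. We obtain a directed path that leaves $K$ and returns, contrary to Remark 1. ∎

### Proof of Lemma 4

Let $D''$ be the graph described in the lemma, and let $Q$ be the set of outer parents of $K$. A cycle of $D''$ cannot lie wholly inside or wholly outside $K$, since $D'$ and $D$ are acyclic. Remark 1 excludes all other cycles.

Vertices outside $K$ keep their parents. A v-structure with its collider in $K$ has both parents in $Q$ or both in $K$, because each vertex of $Q$ is adjacent to all of $K$. Those of the first kind are unchanged, and those of the second kind are common to $D$ and $D'$. By F1, $D''$ is Markov equivalent to $D$, and this remains true with the measurement edges attached.

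Solving the equations of $K$ gives $\mathbf L_K=\Gamma\mathbf L_Q+H$ for some matrix $\Gamma$, where $H=(I-B_{KK})^{-1}\varepsilon_K$ is a nondegenerate Gaussian vector. By F3 and F1, $H$ is Markov to the restriction of $D$ to $K$, and hence to that of $D'$. Regress each coordinate of $H$ on its predecessors in a causal order of $D'$. This gives $H=B'H+\varepsilon'_K$, where $B'$ is supported on the edges of $D'$ inside $K$ and the residuals are independent with positive variance. Therefore

$$\mathbf L_K=B'\mathbf L_K+(I-B')\Gamma\mathbf L_Q+\varepsilon'_K .$$

Keep all other equations. Since $\varepsilon'_K$ is a function of $\varepsilon_K$, the noises remain independent. We have represented the same random vector $\mathbf V$ on a Markov equivalent graph with the same measurement edges. So A1–A5 still hold, and the new model is a rival. ∎

### Proof of Theorem 1

Name the endpoints so that $x\to y$ in $D$. By Lemma 3, $\{x,y\}\subseteq T\subseteq Anc(y)\cup\{y\}$. So "(1) or (2)" says exactly that some vertex of $T$ has non-Gaussian noise.

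Suppose a rival has $y\to x$. By Lemma 3, applied to its latent DAG, every vertex of $T$ lies on a reversed edge and so has different parents in the rival. By Lemma 1, all noises in $T$ are Gaussian.

Conversely, suppose all noises in $T$ are Gaussian. Choose a Markov equivalent $D'$ with $y\to x$. By Lemma 3, $T$ is a block containing $x$ and $y$, so Lemma 4 gives a rival with $y\to x$. ∎

### Proof of Proposition 1

Take the graph of Example 1 with two pure children per latent variable, and let all noises other than $\varepsilon_3$ be standard Gaussian. Write $L_3=U+\varepsilon_3$ and $L_4=U'+bL_3+\varepsilon_4$, where $U,U'$ are linear in $L_1,L_2$. Impose $\mathrm{Cov}(U,U')=0$. The coefficients satisfying this constraint are parametrized polynomially by

$$U=r(\alpha\varepsilon_1+\beta\varepsilon_2),\qquad U'=r'(\beta\varepsilon_1-\alpha\varepsilon_2),$$

with the other coefficients free. Now $(U',\varepsilon_4,\varepsilon_5)$ is independent of $(\varepsilon_3,L_3)$, so $\varepsilon_3\perp\!\!\!\perp(L_4,L_5)\mid L_3$. If the model is faithful on $\mathbf V$ and $\varepsilon_3$ is non-Gaussian, Theorem 1 nevertheless makes $4\to5$ identifiable. It remains to arrange these two properties.

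First let $\varepsilon_3$ be standard Gaussian. Consider two variables that are d-connected given $C\subseteq\mathbf V$. Keep the edges of a shortest d-connecting path and of directed paths from its colliders to $C$, and set all other coefficients to zero. Generic linear Gaussian models are faithful (Spirtes, Glymour, and Scheines 2000, Theorem 3.2), so some values of the kept coefficients make the two variables dependent given $C$.

These values satisfy $\mathrm{Cov}(U,U')=0$. Otherwise the kept edges would join $3$ to $4$ through $\{1,2\}$. That segment would lie on the chosen path, since neither $1$ nor $2$ is a collider or a descendant of one. If $3\notin C$, the edge $3\to4$ would shorten the path. If $3\in C$, the path would contain $w\to3\leftarrow w'\to4$ with $\{w,w'\}=\{1,2\}$, and $w\to4$ would shorten it.

Thus each of the finitely many required dependences is the non-vanishing of a covariance minor that is a nonzero polynomial in the parameters. Generic parameters give all of them at once. Finally, give $\varepsilon_3$ the non-Gaussian law $(1-\eta)N(0,1)+\eta N(0,2)$. All marginal densities are continuous and converge pointwise as $\eta\to0$. So each conditional independence that fails at $\eta=0$ also fails for small $\eta>0$. ∎
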